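# Fractional Packing in Ideal Clutters with One Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Matsuoka's combinatorial scheme for fractional packing in an ideal clutter needs two minimization oracles, one for the clutter and one for its blocker. We show that either oracle is enough. From one of them, our combinatorial scheme finds a minimum cost edge, a minimum capacity cover and an exactly optimal fractional packing in strongly polynomial time. It uses no linear programming solver, Gaussian elimination or lattice reduction. Its main component is a capacity scaling procedure that inserts short edges into a multiset and removes long ones. The scheme extends to integral covering polyhedra with 0/1 constraints and polynomially bounded integer right-hand sides, given a separation oracle. As applications, we obtain combinatorial strongly polynomial algorithms for maximum cuts in weakly bipartite graphs with nonnegative weights, and for maximum weight stable sets in $t$-perfect graphs.

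## 1 Introduction

Let $\mathcal C=(V,\mathcal E)$ be a *clutter*: $V$ is a set of $n$ *vertices*, and $\mathcal E$ is a family of pairwise incomparable nonempty subsets of $V$, called *edges*. The inclusionwise minimal sets meeting every edge are the *covers* of $\mathcal C$, and they form its *blocker*. For a capacity vector $w\in\mathbb R_+^V$, let $\tau(w)$ be the least capacity of a cover. A *fractional packing* is a vector $y\in\mathbb R_+^{\mathcal E}$ with $\sum_E y_E\chi_E\le w$, where $\chi_E$ is the characteristic vector of $E$. The clutter is *ideal* if the polyhedron

$$\{z\in\mathbb R_+^V \mid z(E)\ge 1\text{ for all }E\in\mathcal E\}$$

is integral. In that case the maximum of $\sum_E y_E$ over all fractional packings is $\tau(w)$.

Matsuoka [19] gave a combinatorial scheme that finds a maximum fractional packing in any ideal clutter. It makes at most $n$ calls to an oracle MINC, which finds a minimum cost edge, and at most $n^2$ calls to an oracle MINB, which finds a minimum capacity cover. It therefore yields a combinatorial algorithm when both minimization problems already have one.

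This requirement excludes a central example. A graph is *weakly bipartite* if its odd circuits form an ideal clutter, and Guenin [13] characterized these graphs. Here MINC is a shortest path computation, but MINB is the maximum cut problem. Grötschel and Pulleyblank [12] solved the latter in 1981 by the ellipsoid method. Combinatorial algorithms exist for subclasses, such as planar graphs [14] and graphs without a $K_5$ minor [1], but we know of none that is strongly polynomial on the whole class. The situation is similar for stable sets in $t$-perfect graphs, where the combinatorial algorithm of Eisenbrand, Funke, Garg and Könemann [6] treats the unweighted problem.

In this paper we construct MINB from MINC combinatorially, for every ideal clutter. The numbers of oracle calls are as follows, where $W=\max\{2,\|w\|_\infty\}$.

| | Integral capacities | Arbitrary capacities |
|---|---|---|
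| Minimum cover | $O(n^4(n+\log W))$ | $O(n^9\log n)$ |
| Maximum fractional packing | $O(n^6(n\log n+\log W))$ | $O(n^{11}\log n)$ |

The blocker of an ideal clutter is ideal [18], so MINC can be constructed from MINB in the same way.

The word "combinatorial" has no formal definition, so we say what the scheme does. It adds and removes copies of edges according to integer lengths of size $O(n^2)$, and it subtracts edges greedily from a capacity vector. The only linear systems it solves are triangular ones, which it solves by repeating those subtractions. All operations on the capacities reduce to additions, subtractions and comparisons, so the scheme is fully combinatorial in the sense of Iwata [17].

Strongly polynomial solvability itself is known from the ellipsoid method and Diophantine approximation [7, 11]. Dadush, Végh and Zambelli [4] gave a more efficient general method for exact primal and dual solutions in the oracle model. We do not improve on the running times of general linear programming methods. The combinatorial packing algorithms of Plotkin, Shmoys and Tardos [20] and of Garg and Könemann [10] need only MINC. Their running times are polynomial in the reciprocal of the error, so they determine $\tau(w)$ only in pseudopolynomial time.

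Several of our ingredients have precedents. The insertions and removals are an integral form of Hildreth's coordinate ascent [15], combined with capacity scaling as in Edmonds and Karp [5]. The closest analyses are those of linearly convergent conditional gradient methods by Garber and Hazan [9] and by Beck and Shtern [2]. Like ours, they exploit a lower bound on the nonzero slacks of extreme points, but they use real step sizes and their bounds depend on the required precision. The idea that a large multiplier identifies a tight constraint is due to Tardos [22], and our greedy decomposition is adapted from [19]. The new parts are the integral scaling procedure of Section 3 and the passage to strong polynomiality in Section 4.2.

Section 2 describes the setting and the oracle. Section 3 treats integral capacities, and Section 4 treats arbitrary ones. Section 5 gives applications to cuts, stable sets, balanced matrices and multiflows.

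## 2 Preliminaries

It is convenient to allow edges to carry demands. Let $\mathcal E$ be any family of nonempty subsets of $V=\{v_1,\dots,v_n\}$, where $n\ge2$. Each edge $E$ has a *demand* $b_E\in\{1,\dots,\beta\}$, where the integer $\beta$ is known. Put

$$P=\{z\in\mathbb R_+^V\mid z(E)\ge b_E\text{ for all }E\in\mathcal E\}.$$

We call $(\mathcal E,b)$ an *ideal system* if all extreme points of $P$ are integral. **Throughout Sections 2–4 we assume that $(\mathcal E,b)$ is an ideal system.** Ideal clutters are ideal systems with $\beta=1$.

From now on, a *cover* is an extreme point of $P$. For an ideal clutter, these are the characteristic vectors of the covers defined above. Every cover $B$ lies in $\{0,\dots,\beta\}^V$, since a coordinate larger than $\beta$ would occur in no tight constraint. An edge $E$ is *tight* for $B$ if $B(E)=b_E$.

For $w\ge0$, let $\tau(w)$ be the minimum of $w^\top B$ over all covers. A cover attaining it is *$w$-optimal*. The *value* and the *load* of $y\in\mathbb R_+^{\mathcal E}$ are

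$$\operatorname{val}(y)=\sum_E b_Ey_E,\qquad \operatorname{load}(y)=\sum_E y_E\chi_E .$$

An edge is *used* if $y_E>0$, and $y$ is a *packing* if $\operatorname{load}(y)\le w$. By linear programming duality, the maximum value of a packing is $\tau(w)$. Moreover, every edge used by a maximum packing is tight for every $w$-optimal cover.

We access the system through one oracle.

**Oracle SEP.** Given $l\in\mathbb Z_+^V$ and a positive integer $t$, return an edge $E$ with $l(E)<t\,b_E$, together with $b_E$, or report that there is none.

For a clutter, one call to MINC answers one call to SEP.

## 3 A Scaling Scheme

This section finds an optimal cover for integral capacities. Fix

$$N=4\beta n^2 .$$

### 3.1 Stable Multisets

Let $u\in\mathbb Z_+^V$ be a capacity vector, and let $y\in\mathbb Z_+^{\mathcal E}$ be a multiset of edges, which may violate the capacities. The *excess* of $y$ is

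$$l=(\operatorname{load}(y)-u)^+,$$

where the positive part is taken componentwise. We regard $l$ as a length function and allow two moves.

- **Add:** increase $y_E$ by one for an edge with $l(E)<(N-n)b_E$.
- **Drop:** decrease $y_E$ by one for a used edge with $l(E)>(N+n)b_E$.

We say that $y$ is *stable* for $u$ if neither move applies. One call to SEP and a scan of the used edges either find a move or confirm stability.

The next lemma is the heart of the scheme. The error in it does not depend on $u$.

**Lemma 3.1.** *If $y$ is stable for $u$, then $\|l\|_\infty\le2\beta N$ and*

$$\tau(u)\le \operatorname{val}(y)\le\tau(u)+2\beta^2nN .$$

*Proof.* A vertex with positive excess lies in a used edge $E$, and $l(E)\le (N+n)\beta\le2\beta N$. For a $u$-optimal cover $B^*$ we then have

$$\operatorname{val}(y)\le \operatorname{load}(y)^\top B^*\le (u+l)^\top B^*\le\tau(u)+2\beta^2nN .$$

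For the lower bound, put $z=l/(N-n)$. Since no Add applies, $z\in P$. Since no Drop applies, every used edge satisfies

$$z(E)-b_E\le\frac{2\beta n}{N-n}<\frac1{n+1}.$$

The last inequality holds because $n\ge2$.

By Carathéodory's theorem, $z$ dominates a convex combination of at most $n+1$ covers. Let $B$ be one whose coefficient $\lambda$ is at least $1/(n+1)$. All covers have nonnegative slack on $E$, so

$$\lambda\,(B(E)-b_E)\le z(E)-b_E<\lambda$$

for every used edge. As $B$ is integral, every used edge is tight for $B$. Hence $\operatorname{val}(y)=\operatorname{load}(y)^\top B$.

Finally, $B(v)>0$ implies $z(v)>0$, so the load of $v$ exceeds $u(v)$. Thus $\operatorname{val}(y)\ge u^\top B\ge\tau(u)$. $\square$

To count moves, we use the potential

$$\Phi_u(y)=N\operatorname{val}(y)-\tfrac12\|l\|_2^2 .$$

**Lemma 3.2.** *Each move increases $\Phi_u$ by more than $n/2$. For every multiset $y$ and every cover $B$,*

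$$\Phi_u(y)\le N u^\top B+\tfrac12\beta^2nN^2 .$$

*Proof.* The function $\frac12(x^+)^2$ has derivative $x^+$, which is 1-Lipschitz. Changing the load by $\pm\chi_E$ therefore changes $\frac12\|l\|_2^2$ by at most $\pm l(E)+n/2$. An Add gains at least $Nb_E-l(E)-n/2>n/2$. A Drop gains at least $l(E)-Nb_E-n/2>n/2$.

For the second assertion, $\operatorname{val}(y)\le(u+l)^\top B$ gives

$$\Phi_u(y)\le Nu^\top B+Nl^\top B-\tfrac12\|l\|_2^2\le Nu^\top B+\tfrac12N^2\|B\|_2^2,$$

and $\|B\|_2^2\le\beta^2n$. $\square$

**Lemma 3.3.** *Let $y$ be stable for $u$, and let $u'-2u\in\{0,1\}^V$. For the capacity $u'$, every sequence of moves starting from $2y$ has length at most $18\beta^2N^2$. The same bound holds for the zero capacity, starting from the empty multiset.*

*Proof.* The excess of $2y$ with respect to $u'$ is at most $2l$, where $l$ is the excess of $y$ with respect to $u$. Lemma 3.1 gives

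$$\Phi_{u'}(2y)\ge2N\tau(u)-8\beta^2nN^2 .$$

Applying Lemma 3.2 with a $u$-optimal cover shows that $\Phi_{u'}$ never exceeds

$$2N\tau(u)+\beta nN+\tfrac12\beta^2nN^2 .$$

The difference is at most $9\beta^2nN^2$, and each move gains more than $n/2$. For the zero capacity, the potential starts at $0$ and never exceeds $\frac12\beta^2nN^2$. $\square$

### 3.2 A Covering Algorithm

We remove the additive error in Lemma 3.1 by multiplying the capacities by a suitable integer. We also perturb them so that the low-order digits of the optimal value spell out an optimal cover.

**Minimum Cover by Scaling**

**Input:** A capacity vector $w\in\mathbb Z_+^V$.
**Output:** A $w$-optimal cover.

**Step 0:** Let $M$ and $T$ be the least powers of two with $M>\beta$ and $T>2\beta^2nN$. Put $\hat w(v_i)=M^nw(v_i)+M^{i-1}$. Let $k$ be the least integer with $2^k>T\|\hat w\|_\infty$, and set $y\leftarrow0$.

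**Step 1:** Set $u\leftarrow\lfloor T\hat w/2^k\rfloor$. Apply moves, in any order, until $y$ is stable for $u$.

**Step 2:** If $k>0$, set $k\leftarrow k-1$ and $y\leftarrow2y$, and go to Step 1.

**Step 3:** Write $\lfloor \operatorname{val}(y)/T\rfloor$ in base $M$. Return the vector whose entry at $v_i$ is the digit belonging to $M^{i-1}$.

**Theorem 3.4.** *For an ideal system and a nonnegative integral capacity $w$, this algorithm finds a $w$-optimal cover with*

$$O\bigl(\beta^4n^4(n\log(2\beta)+\log W)\bigr)$$

*moves and calls to SEP. All integers passed to SEP are at most $16\beta^2n^2$.*

*Proof.* Step 1 is executed $O(n\log(2\beta)+\log W)$ times, and Lemma 3.3 bounds each execution. At the start of an execution, the excess of each vertex is at most $4\beta N$. After an Add, the vertices of the added edge have excess at most $\beta N$. A Drop increases no excess. This proves the bound on the integers.

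At termination $u=T\hat w$, so Lemma 3.1 gives

$$T\tau(\hat w)\le\operatorname{val}(y)<T\tau(\hat w)+T.$$

The integer in Step 3 is therefore $\tau(\hat w)$. For any cover $B$,

$$\hat w^\top B=M^n\,w^\top B+\sum_{i=1}^nB(v_i)M^{i-1},$$

and the last sum lies in $[0,M^n)$. Hence a $\hat w$-optimal cover is $w$-optimal, and its entries are the $n$ lowest digits of $\tau(\hat w)$. $\square$

## 4 A Strongly Polynomial Scheme

We first adapt the greedy scheme of [19] to ideal systems and record a triangular structure in its output. We then run it on rounded capacities and use that structure to carry the result over to the true capacities.

### 4.1 Greedy Decomposition

The following procedure assumes a subroutine that finds optimal covers. It produces a list of triples $(a_j,\alpha_j,\varphi_j)$, where $a_j$ is the characteristic vector of an edge or a unit vector $e_v$.

**Greedy Decomposition**

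**Input:** A capacity vector $u\in\mathbb R_+^V$.
**Output:** A $u$-optimal cover $D_0$ and a list of triples.

**Step 0:** Find a $u$-optimal cover $D_0$. Set $\mathcal D\leftarrow\{D_0\}$ and $r\leftarrow u$.

**Step 1:** If $r^\top D_0=0$, append $(e_v,r(v),e_v)$ for each $v$ with $r(v)>0$, and stop.

**Step 2:** Let $Z=\{v\mid r(v)=0\}$. Call SEP with
$$l=\beta\Bigl(\chi_Z+\sum_{D\in\mathcal D}D\Bigr),\qquad t=\beta|\mathcal D|+1,$$
and let $E$ be the edge returned. Set $\alpha\leftarrow\min_{v\in E}r(v)$.

**Step 3:** Find an optimal cover $D$ for $r-\alpha\chi_E$. If $D$ is strictly cheaper than $D_0$ for this capacity, set
$$\alpha\leftarrow\frac{r^\top(D-D_0)}{D(E)-b_E}$$
and repeat Step 3.

**Step 4:** If Step 3 did not change $\alpha$, put $\varphi=e_v$ for some $v\in E$ with $r(v)=\alpha$. Otherwise, let $D$ be the cover that caused the last change, put $\varphi=D-D_0$, and add $D$ to $\mathcal D$. Append $(\chi_E,\alpha,\varphi)$, set $r\leftarrow r-\alpha\chi_E$, and go to Step 1.

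**Lemma 4.1.** *The procedure makes at most $n$ calls to SEP in Step 2 and computes $O(\beta n^2)$ optimal covers. Its list has the following properties.*

1. *$u=\sum_j\alpha_ja_j$ and $\alpha_j\ge0$. The coefficients of the edges found in Step 2 form a maximum packing for $u$.*
2. *$a_j^\top(B-D_0)\in\{0,1,\dots,\beta n\}$ for every cover $B$.*
3. *$\varphi_j^\top a_j\in\{1,\dots,\beta n\}$, and $\varphi_j^\top a_i=0$ for $i>j$. In particular, the $a_j$ are linearly independent.*

*Proof.* We maintain that $r\ge0$ and that all covers in $\mathcal D$ are $r$-optimal.

In Step 2, every edge satisfies

$$l(E)-tb_E=\beta\Bigl(|E\cap Z|+\sum_{D\in\mathcal D}(D(E)-b_E)\Bigr)-b_E .$$

This is negative exactly when $E$ avoids $Z$ and is tight for all covers in $\mathcal D$. Since $\tau(r)>0$, a maximum packing for $r$ uses some edge, and that edge has both properties. Thus SEP returns such an edge.

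In Step 3, the cost of $D$ minus that of $D_0$ is $r^\top(D-D_0)-\alpha s$, where $s=D(E)-b_E$. The first term is nonnegative. So if the difference is negative, then $s\ge1$, and the new value $\alpha'$ satisfies $0\le\alpha'<\alpha$.

Suppose that the next cover $D'$, with slack $s'$ on $E$, also causes a change. Then $D$ is at least as cheap as $D'$ at $\alpha$, whereas $D'$ is strictly cheaper than $D$ at $\alpha'$. Adding these inequalities gives $(\alpha-\alpha')(s'-s)<0$, so $s'<s$. Hence Step 3 is executed at most $\beta n+1$ times for each edge.

After Step 4, the cover $D_0$ is still $r$-optimal. So are the old members of $\mathcal D$, because $E$ is tight for them. A new member ties with $D_0$ by the choice of $\alpha$. This proves the invariant.

The sets $Z$ and $\mathcal D$ only grow. Every later edge avoids $Z$ and is tight for all of $\mathcal D$, so its characteristic vector is orthogonal to every $\varphi$ recorded earlier. The value $\varphi^\top\chi_E$ in Step 4 is $1$ or $s$. The edge vectors are therefore linearly independent, and the procedure stops after at most $n$ edges.

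At that point $r^\top D=0$ for all $D\in\mathcal D$. A vertex with $r(v)>0$ thus has $D(v)=0$ for all $D\in\mathcal D$, and it was never chosen in Step 4. So property 3 extends to the unit vectors appended in Step 1.

Each $a_j$ is the normal of a constraint of $P$ that is tight at $D_0$, which gives property 2. The packing in property 1 has value $\sum_j\alpha_ja_j^\top D_0=u^\top D_0=\tau(u)$. $\square$

Suppose that $u$ is integral. Every capacity vector occurring in the procedure then lies between $0$ and $u$ and has a common denominator at most $(\beta n)^n$. After clearing this denominator, we can use the scaling algorithm as the subroutine.

**Corollary 4.2.** *For an ideal system and a nonnegative integral capacity $w$, Greedy Decomposition can be carried out, and a maximum fractional packing found, with*

$$O\bigl(\beta^5n^6(n\log(\beta n)+\log W)\bigr)$$

*calls to SEP.*

If the list has $n$ entries, the $a_j$ form a basis of $\mathbb R^V$. By property 3, the coordinates $c_1,\dots,c_n$ of any vector $x$ in this basis are obtained by starting with $r=x$ and performing

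$$c_j\leftarrow\frac{\varphi_j^\top r}{\varphi_j^\top a_j},\qquad r\leftarrow r-c_ja_j\qquad(j=1,\dots,n).\tag{1}$$

We call this *replaying* the list on $x$.

### 4.2 Removing the Dependence on the Capacities

Put

$$H=n!,\qquad K=2\beta n^3H^2 .$$

Consider any basis of $\mathbb R^V$ consisting of 0/1 vectors. By Cramer's rule, its coordinate functionals have the form $c_j(x)=q_j^\top x/d$. Here $q_j$ is a nonzero integral vector with $\|q_j\|_1\le H$, and $d$ is an integer with $1\le|d|\le H$. Consequently,

$$|c_j(x)|\le H\|x\|_\infty,\qquad\text{and}\qquad |c_j(x)|\ge1/H\ \text{ if }x\text{ is integral and }c_j(x)\ne0.\tag{2}$$

Cramer's rule is used only in the analysis.

**Lemma 4.3.** *Let $\bar u\in\mathbb Z_+^V$ and $u(v_i)=K^n\bar u(v_i)+K^{i-1}$. Then the list produced by Greedy Decomposition for $u$ has exactly $n$ entries.*

*Proof.* Otherwise, extend the $a_j$ to a basis by unit vectors. A coordinate functional of an added vector vanishes at $u$. This gives a nonzero integral vector $q$ with $\|q\|_\infty\le H<K$ and $q^\top u=0$. Let $i$ be the least index with $q(v_i)\ne0$. Then $q^\top u\equiv q(v_i)K^{i-1}\not\equiv0\pmod{K^i}$, a contradiction. $\square$

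The algorithm below expresses the current capacity in a basis found for its rounding. If some coordinate is negative, it replaces the large coordinates by widely separated values. This forces the span of the vectors with large coordinates to grow in the next round. The case $w=0$ is handled by Theorem 3.4.

**Minimum Cover in Ideal Systems**

**Input:** A nonzero capacity vector $w\in\mathbb R_+^V$.
**Output:** A $w$-optimal cover.

**Step 0:** Set $x\leftarrow w$ and $\nu\leftarrow\|w\|_\infty$.

**Step 1:** (Rounding) Put $u(v_i)=K^n\lfloor Kx(v_i)/\nu\rfloor+K^{i-1}$. Apply Greedy Decomposition to $u$ as in Corollary 4.2, obtaining $D_0$ and a basis $a_1,\dots,a_n$.

**Step 2:** (Replay) Use (1) to write $x=\sum_jc_ja_j$. If all $c_j$ are nonnegative, return $D_0$.

**Step 3:** (Reweighting) Set
$$\nu\leftarrow\max_j(-c_j),\qquad J\leftarrow\{j\mid c_j>\beta n^2\nu\},$$
$$x\leftarrow\sum_{j\in J}K^j\nu\,a_j+\sum_{j\notin J}c_ja_j,\tag{3}$$
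in this order, and go to Step 1.

**Lemma 4.4.** *Throughout the algorithm, $x$ is nonnegative, $\|x\|_\infty\le nK^n\nu$, and the $x$-optimal covers are exactly the $w$-optimal covers. A cover returned in Step 2 is $w$-optimal.*

*Proof.* The assertions about $x$ hold initially. For a cover $B$, put $s_j(B)=a_j^\top(B-D_0)$. By Lemma 4.1, this is an integer between $0$ and $\beta n$. In Step 2 we have

$$x^\top(B-D_0)=\sum_jc_js_j(B).\tag{4}$$

If all $c_j$ are nonnegative, then $D_0$ is $x$-optimal.

Now consider Step 3, with the new value of $\nu$, and let $x'$ be the right-hand side of (3). The negative terms in (4) sum to at least $-\beta n^2\nu$. In both $x$ and $x'$, each coordinate indexed by $J$ exceeds $\beta n^2\nu$. So a cover with $s_j(B)>0$ for some $j\in J$ is strictly more expensive than $D_0$ for both vectors. Every other cover satisfies $x^\top(B-D_0)=x'^\top(B-D_0)$. Hence $x$ and $x'$ have the same optimal covers.

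If $a_j(v)=1$ for some $j\in J$, then $x'(v)\ge K\nu-n\nu>0$. Otherwise $x'(v)=x(v)\ge0$. Finally, every coefficient in (3) has absolute value at most $K^n\nu$. $\square$

**Lemma 4.5.** *The cardinality of $J$ strictly increases from one execution of Step 3 to the next.*

*Proof.* Let $a_j$, $c_j$, $J$ and $\nu$ belong to one execution, and let $x$ be the resulting vector (3). Suppose that Step 3 is executed again, with basis $a'_i$, set $J'$ and parameter $\nu'$. Write $c_j(\cdot)$ and $c'_i(\cdot)$ for the coordinate functionals of the two bases.

The rounding $u$ of $x$ satisfies $\|x-\nu K^{-n-1}u\|_\infty\le\nu/K$, and $c'_i(u)\ge0$ for all $i$. By (2), we get $\nu'\le H\nu/K$. Therefore

$$|c'_i(x)|\le\beta n^2\nu'\le\frac{\nu}{2nH}\qquad\text{for all }i\notin J'.\tag{5}$$

Let $S$ be the span of $\{a_j\mid j\in J\}$, and let $S'$ be the span of $\{a'_i\mid i\in J'\}$. It suffices to prove $S\subsetneq S'$.

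Suppose that $S\not\subseteq S'$. Then there is $i\notin J'$ such that $c'_i(a_j)\ne0$ for some $j\in J$. Take the largest such $j$, and apply $c'_i$ to (3). By (2), the term with index $j$ has absolute value at least $K^j\nu/H$. Terms with larger indices in $J$ vanish. Every remaining term has absolute value at most $\beta n^2K^{j-1}\nu H$. Thus

$$|c'_i(x)|\ge K^{j-1}\nu\Bigl(\frac KH-\beta n^3H\Bigr)\ge\nu,$$

contrary to (5). Hence $S\subseteq S'$.

Suppose that $S=S'$. There is $j\notin J$ with $c_j(x)=-\nu$, since (3) leaves the negative coordinates unchanged. The functional $c_j$ vanishes on $S=S'$. By (2) and (5),

$$\nu=|c_j(x)|\le\sum_{i\notin J'}|c'_i(x)|\,|c_j(a'_i)|\le n\cdot\frac{\nu}{2nH}\cdot H=\frac\nu2 ,$$

a contradiction. $\square$

We can now prove the main theorem.

**Theorem 4.6.** *Let an ideal system with demands at most $\beta$ be given by Oracle SEP. For any $w\in\mathbb R_+^V$, the scheme finds*

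- *a $w$-optimal cover with $O(\beta^5n^9\log(\beta n))$ calls to SEP, and*
- *a maximum fractional packing using at most $n$ edges with $O(\beta^6n^{11}\log(\beta n))$ calls to SEP.*

*The number of other operations is polynomial in $n$ and $\beta$. If the packing is reported over a common integer denominator, the only operations needed on the capacities are additions, subtractions and comparisons. For rational $w$, all numbers have size polynomial in $n$, $\log\beta$ and the size of $w$. In particular, the scheme is strongly polynomial when $\beta$ is polynomially bounded in $n$.*

*Proof.* In Step 3 we have $0\le|J|\le n-1$. By Lemma 4.5, Step 1 is executed at most $n+1$ times. By Lemma 4.4, the entries of $u$ have $O(n\log K)=O(n^2\log(\beta n))$ bits. Corollary 4.2 now gives the first bound.

For the packing, apply Greedy Decomposition to $w$ itself, with the present algorithm as the subroutine. By Lemma 4.1, this multiplies the bound by $O(\beta n^2)$. A multiset in the scaling algorithm has at most one distinct used edge per move made so far, so scanning for Drops takes polynomial time.

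The quotient $\lfloor Kx(v)/\nu\rfloor$ has $O(n\log K)$ binary digits, which can be found by doubling, subtracting and comparing. Multiplications of capacities are by integers of polynomial length and reduce to doubling and adding. The remaining divisions of capacities are by integers at most $\beta n$. They can be avoided by multiplying the other current data by the divisor, since positive scaling does not change the optimal covers.

Finally, each execution of Step 3 replaces the entries of $x$ by rational linear combinations of them. The coefficients and their common denominator have $O(n\log K)$ bits. There are at most $n$ such replacements, so sizes stay polynomial. The greedy procedure and the replay each introduce a common denominator at most $(\beta n)^n$. $\square$

**Corollary 4.7.** *Let an ideal clutter be given by either one of MINC and MINB. Then a minimum cost edge, a minimum capacity cover, and maximum fractional packings in the clutter and in its blocker can be found combinatorially in strongly polynomial oracle time, for any nonnegative costs and capacities.*

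*Proof.* Given MINC, Theorem 4.6 with $\beta=1$ provides MINB and a packing of edges. The blocker is ideal [18], its blocker is the original clutter, and MINB provides SEP for it. Hence, given MINB, the theorem provides MINC and a packing of covers. Combining the two statements proves the corollary. $\square$

## 5 Applications — Cuts, Stable Sets and Multiflows

In each application it suffices to exhibit an ideal system and a combinatorial implementation of SEP.

### 5.1 Weakly Bipartite Graphs

A *signed graph* is a graph with a distinguished edge set $\Sigma$. A circuit is *odd* if it contains an odd number of edges of $\Sigma$. The signed graph is *weakly bipartite* if its odd circuits form an ideal clutter. By Guenin's theorem [13], this holds exactly when it has no odd-$K_5$ minor. An unsigned graph is treated by letting $\Sigma$ contain all its edges.

**Theorem 5.1.** *In a weakly bipartite signed graph with nonnegative edge weights, a minimum weight set of edges meeting all odd circuits and a maximum fractional packing of odd circuits can be found combinatorially in strongly polynomial time. The same holds for a maximum cut in a weakly bipartite graph with nonnegative weights.*

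*Proof.* Take two copies of each node, and lift the edges so that exactly those of $\Sigma$ switch between the copies. A shortest path between the two copies of a node gives a shortest odd closed walk through that node. Every odd closed walk contains an odd circuit. Thus shortest path computations implement MINC, and Theorem 4.6 applies.

In the unsigned case, the complement of a minimum weight cover is the edge set of a maximum weight bipartite subgraph. A bipartition of that subgraph defines a maximum cut. $\square$

For a graph with $m$ edges and integral weights, Theorem 3.4 finds the cut with $O(m^4(m+\log W))$ shortest odd circuit computations.

### 5.2 $t$-Perfect Graphs and Balanced Matrices

A graph with node set $V$ is *$t$-perfect* if its stable set polytope is described by $0\le x\le1$, the inequalities $x(u)+x(v)\le1$ for its edges $uv$, and $x(C)\le(|C|-1)/2$ for the node sets $C$ of its odd circuits.

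**Theorem 5.2.** *A maximum weight stable set in a $t$-perfect graph can be found combinatorially in strongly polynomial time.*

*Proof.* We may assume that the weights are nonnegative: replace negative weights by zero and discard those nodes from the answer. Let $\mathcal E$ consist of the edges of the graph, with demand $1$, and the node sets $C$ of odd circuits, with demand $(|C|+1)/2$. Then $\beta\le n$.

We claim that $z\in P$ implies $z'=\min(z,\mathbf 1)\in P$. The edge constraints are clear. If the truncation changes a node $v$ of an odd circuit $C$, then $z'(v)=1$. The rest of $C$ is partitioned into $(|C|-1)/2$ edges, so $z'(C)\ge(|C|+1)/2$.

It follows that $P=(\mathbf 1-R)+\mathbb R_+^V$, where $R$ is the stable set polytope. The system is therefore ideal, and an optimal cover is the complement of a maximum weight stable set.

To answer SEP for $(l,t)$, first test the edges of the graph. If none is violated, the lengths $l(u)+l(v)-t$ are nonnegative. An odd circuit $C$ has length $2l(C)-t|C|$, so its constraint is violated exactly when its length is less than $t$. A shortest odd circuit computation decides this. $\square$

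**Theorem 5.3.** *Let $A$ be an explicitly given 0/1 matrix without zero rows, and let $w\ge0$. If $\{z\ge0\mid Az\ge\mathbf 1\}$ is integral, an integral minimizer of $w^\top z$ over it can be found combinatorially in strongly polynomial time. If $R=\{x\in[0,1]^V\mid Ax\le\mathbf 1\}$ is integral, the same holds for an integral maximizer of $w^\top x$ over $R$.*

*Proof.* In the first case, SEP is a scan of the rows.

In the second case, let $\mathcal E$ consist of all sets $E$ with $|E|\ge2$ that lie in the support of a row, and put $b_E=|E|-1$. A vector $z\ge0$ lies in $P$ exactly when $(\mathbf 1-z)^+\in R$. Hence $P=(\mathbf 1-R)+\mathbb R_+^V$ is integral. To answer SEP, it suffices to test the set $\{v\in Q\mid l(v)<t\}$ for the support $Q$ of each row. $\square$

Both hypotheses hold for balanced matrices [3, 8]; see also [21].

### 5.3 Weighted Multiflows

Fix a set of terminals and a nonnegative integral weight $\mu$ on its unordered pairs. In an undirected graph containing these terminals, give each path between two distinct terminals the weight $\mu(Q)$ of its ends. The *$\mu$-weighted maximum multiflow problem* asks for a fractional packing of such paths $Q$, subject to nonnegative edge capacities, of maximum total weight. Its dual polyhedron is

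$$P_\mu=\{z\ge0\mid z(Q)\ge\mu(Q)\text{ for all such paths }Q\}.$$

**Theorem 5.4.** *Fix $\mu$ and a positive integer $k$. On graphs for which $kP_\mu$ is integral, a $\mu$-weighted maximum multiflow can be found combinatorially in strongly polynomial time.*

*Proof.* The paths with $\mu(Q)>0$, with demands $k\mu(Q)$, form an ideal system with constant $\beta$. Shortest path computations implement SEP. $\square$

Hirai [16] showed that a value of $k$ valid for all graphs exists precisely when the tight span of $\mu$ has dimension at most two. Theorem 5.4 thus applies to every fixed weight in this class.

## 6 Conclusions

For an ideal clutter, a combinatorial algorithm for either minimization problem gives combinatorial algorithms for the other one and for both fractional packing problems. Strong polynomiality is preserved. The reason is Lemma 3.1: integrality makes a locally stable multiset accurate up to an additive error that does not depend on the capacities.

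The degrees of our polynomial bounds are high, and we make no claim of practical efficiency. The packings found need not be integral or half-integral, even when such packings exist. It would be of interest to lower the exponents, particularly for odd circuits.
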